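# The number of Boolean networks needed to represent a binary dynamic Bayesian network

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary dynamic Bayesian network (DBN) without within-slice arcs can be written as a probabilistic Boolean network (PBN) in which each of the $n$ genes selects its predictor independently. We ask how few Boolean networks suffice when the selections may be correlated but the transition probabilities must stay exactly the same. For generic probability tables the answer is $W=\sum_S2^{|\mathrm{Pa}(S)|}$, where $S$ runs over all sets of genes and $\mathrm{Pa}(S)$ is the set of their parents, and every PBN of this size respects the parent sets. For tables of bounded precision, $O(n2^n)$ networks suffice if the parent sets may be ignored. If they must be respected, then for bounded in-degree and any fixed $\varepsilon>0$, some tables of bounded precision need $2^{-\varepsilon n}W$ networks. Finally, suppose that the entries have $b$-bit mantissas and that table $i$ contains $L_i\ge1$ different exponents. Using fast multiplication, we construct a PBN that respects the parent sets and has at most $2^{O(n)}L_1\cdots L_n\,b^{1+o(1)}$ networks. Independent selection can require $(b-2)^n$ networks even when all $L_i=1$. For disjoint parent sets, the factor $L_1\cdots L_n$ is necessary up to $2^{O(n)}$, and a factor linear in $b$ is necessary for some tables.

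**Keywords:** Gene regulatory networks; Sparse probabilistic Boolean networks; Dynamic Bayesian networks; Fast multiplication

## 1. Introduction

Randomness enters discrete models of gene regulation in two common ways. A dynamic Bayesian network (DBN) gives each gene a table of activation probabilities, indexed by the values of its parents [1]. A probabilistic Boolean network (PBN) draws a deterministic Boolean network at every time step [2]. The networks that can be drawn, called realizations, are often interpreted as alternative contexts of the cell. Their number measures how many deterministic mechanisms are needed to explain the observed randomness.

Lähdesmäki, Hautaniemi, Shmulevich and Yli-Harja [3] gave conversions between the two models. They matched binary DBNs with *independent* PBNs, in which the genes select their predictors separately, and used *dependent* PBNs for DBNs with vector-valued nodes. They also posed the problem of minimizing the number of predictors of one node. If gene $i$ has $k_i$ parents, their conversion of a binary DBN produces up to $\prod_i(2^{k_i}+1)$ realizations.

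Two related minimization problems have a literature. For one gene, the task is to write given numbers as subset sums of few weights [4,5]. For an unstructured transition matrix on $n$ genes, it is the sparse PBN construction problem [6]. There a dimension count gives the upper bound $4^n-2^n+1$, and Fok, Wong and Ching [7] have analyzed greedy algorithms and initiated the study of lower bounds. Neither problem involves the way in which the parent sets of a DBN overlap.

This study concerns a possibility that lies between the two conversions of [3], and that we have not found discussed. Predictor selections can be dependent even though the resulting gene values are conditionally independent at every state, because one transition reads only one entry of each truth table. How many realizations can this invisible dependence save? We consider binary DBNs without within-slice arcs and obtain three results.

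First, for generic tables the minimum number of realizations is exactly

$$W(G)=\sum_{S\subseteq\{1,\dots,n\}}2^{|\mathrm{Pa}(S)|},\qquad \mathrm{Pa}(S)=\bigcup_{i\in S}\mathrm{Pa}(i), \tag{1}$$

where $G$ is the wiring of the DBN. Moreover, every smallest PBN then preserves the wiring. Second, these conclusions fail at bounded precision, where violating the wiring can save an exponential factor. If the wiring must be preserved and the in-degree is bounded, tables of sufficiently large constant precision can still force $2^{-\varepsilon n}W(G)$ realizations. Third, when the entries are written in floating-point form, a wiring-preserving PBN has to pay for the mantissa length essentially once, apart from a constant factor per gene. An independent PBN may have to pay for it at every gene.

Several ingredients are borrowed. The pruning in Section 3.1 is Carathéodory's argument, in the incremental form of Koller and Megiddo [8], and Section 3.2 is a variant of the usual dimension argument for generic points. For disjoint parent sets, $W(G)-1$ is the known dimension of a Bell local polytope [9]. Bounding a weight by the smallest probability to which it contributes is familiar from minimum-entropy coupling [10], and the random exponents of Section 4.2 follow the idea of the isolation lemma [11]. Section 5 uses the evaluation and interpolation scheme of Toom's multiplication algorithm [12]. It removes negative terms by passing to complementary functions, a device that also appears in [13]. The main task there is to keep all weights nonnegative without losing a factor $2^n$ at every stage of the recursion.

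Section 2 fixes the models. Sections 3, 4 and 5 derive the three results, Section 6 extends the first to discrete-valued nodes, and Section 7 discusses limitations.

## 2. Network models

Logarithms are to base 2. There are $n$ target genes and a finite set $V$ of binary regulators. In a closed network, $V=\{1,\dots,n\}$. We allow any $V$, so that a module with outside regulators is also covered. The initial distribution plays no role.

### 2.1. Dynamic Bayesian networks

A wiring $G$ assigns to gene $i$ a parent set $\mathrm{Pa}(i)\subseteq V$ of size $k_i$. A DBN with this wiring is given by tables $p_i:\{0,1\}^{\mathrm{Pa}(i)}\to[0,1]$. We write $p_i(\mathbf x)$ for the entry selected by a state $\mathbf x\in\{0,1\}^V$. The transition probabilities are

$$A(\mathbf x,\mathbf y)=\prod_{i=1}^np_i(\mathbf x)^{y_i}\bigl(1-p_i(\mathbf x)\bigr)^{1-y_i}. \tag{2}$$

The total number of table entries is $m=\sum_i2^{k_i}$.

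### 2.2. Probabilistic Boolean networks

A PBN consists of distinct realizations $\mathbf f_j=(f_j^{(1)},\dots,f_j^{(n)}):\{0,1\}^V\to\{0,1\}^n$ with selection probabilities $c_j>0$, $1\le j\le N$. It *represents* the DBN if $\sum_{j:\mathbf f_j(\mathbf x)=\mathbf y}c_j=A(\mathbf x,\mathbf y)$ for all $\mathbf x,\mathbf y$. By inclusion–exclusion, this is equivalent to

$$\sum_jc_j\prod_{i\in S}f_j^{(i)}(\mathbf x)=\prod_{i\in S}p_i(\mathbf x)\qquad\text{for all }S\text{ and }\mathbf x. \tag{3}$$

The PBN *preserves the wiring* if each $f_j^{(i)}$ depends only on the variables in $\mathrm{Pa}(i)$. Let $N_{\min}$ be the least number of realizations in a representing PBN, and let $N_{\mathrm{wir}}\ge N_{\min}$ be the least number in one that preserves the wiring.

### 2.3. Patterns

A *pattern* is a pair $(S,\mathbf u)$ with $S\subseteq\{1,\dots,n\}$ and $\mathbf u\in\{0,1\}^{\mathrm{Pa}(S)}$. There are $W=W(G)$ patterns. A pattern selects one entry from the table of each gene in $S$, and the set $B$ of selected entries determines both $S$ and $\mathbf u$. We identify the pattern with $B$. In particular, $W\le2^m$, and the products $p^B=\prod_{a\in B}p_a$ are $W$ different monomials in the entries $p_a$.

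Likewise, we identify a wiring-preserving realization with the set $F$ of entries at which its predictors equal 1. For such realizations, Eq. (3) becomes

$$\sum_{j:\,B\subseteq F_j}c_j=p^B\qquad\text{for every pattern }B. \tag{4}$$

## 3. Minimal PBNs for generic tables

### 3.1. A PBN with at most $W$ realizations

Let $\theta_i$ be uniform on $(0,1]$. The random predictor $\mathbf 1[p_i(\cdot)\ge\theta_i]$ reproduces the table $p_i$ and has at most $2^{k_i}+1$ possible values. Taking the $\theta_i$ independent gives the PBN of [3], and hence a nonnegative solution of Eq. (4).

This system has $W$ equations. If more than $W$ weights are positive, the corresponding columns are linearly dependent, and we can move the weights along a dependence until the first of them reaches zero. Repeating this leaves at most $W$ realizations.

If the genes are added one at a time, with pruning after each, no intermediate list is longer than $W\max_i(2^{k_i}+1)\le W^2$. The number of arithmetic operations is therefore polynomial in $W$.

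### 3.2. The lower bound and the wiring of minimal PBNs

Call a list of $N$ arbitrary realizations *exceptional* if $N<W$, or if $N=W$ and the list does not preserve the wiring. We show that all tables represented by a given exceptional list satisfy one nontrivial polynomial equation.

For each pattern $B=(S,\mathbf u)$, fix a state $\mathbf x_B$ extending $\mathbf u$. Form the $W\times N$ matrix

$$M_{Bj}=\prod_{i\in S}f_j^{(i)}(\mathbf x_B).$$

If the list represents the DBN with weights $\mathbf c$, then Eq. (3) gives $M\mathbf c=(p^B)_B$.

If $M$ has rank less than $W$, choose $\mathbf z\ne0$ with $\mathbf z^{\mathsf T}M=0$. Then $\sum_Bz_Bp^B=0$.

Otherwise $N=W$, the matrix $M$ is invertible, and the list violates the wiring. There are then a gene $i$ and states $\mathbf x,\mathbf x'$ agreeing on $\mathrm{Pa}(i)$ such that the vector $\boldsymbol\rho$ with coordinates $\rho_j=f_j^{(i)}(\mathbf x)-f_j^{(i)}(\mathbf x')$ is nonzero. Put $\mathbf z^{\mathsf T}=\boldsymbol\rho^{\mathsf T}M^{-1}\neq0$. Again

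$$\sum_Bz_Bp^B=\boldsymbol\rho^{\mathsf T}\mathbf c=p_i(\mathbf x)-p_i(\mathbf x')=0.$$

In both cases the polynomial $\sum_Bz_Bp^B$ depends only on the list, and it is nonzero because its monomials are distinct. Let $Q_G$ be the product of these polynomials over the finitely many exceptional lists. We call the tables *generic* if $Q_G(p)\ne0$. The remaining tables form a closed set of Lebesgue measure zero. This proves our first result.

**Theorem 1.** *Every DBN of the form (2) satisfies $N_{\min}\le N_{\mathrm{wir}}\le W(G)$. For generic tables, $N_{\min}=N_{\mathrm{wir}}=W(G)$, and every representing PBN with $W(G)$ realizations preserves the wiring.*

Applied to one gene, the theorem shows that almost every table needs $2^{k_i}+1$ predictors. For almost all tables, the best independent PBN therefore has

$$\prod_i(2^{k_i}+1)=\sum_S2^{\sum_{i\in S}k_i}$$

realizations. Comparison with Eq. (1) shows that, for almost all tables, dependence helps exactly when two genes share a parent.

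**Example 2.** Consider a ring of $n\ge2$ genes with $\mathrm{Pa}(i)=\{i,i+1\}$, indices modulo $n$. Variable $i$ contributes a factor 2 to the term $S$ of Eq. (1) unless both $i-1$ and $i$ lie outside $S$. Hence

$$W=\operatorname{tr}\begin{pmatrix}1&2\\2&2\end{pmatrix}^{n}=\Bigl(\frac{3+\sqrt{17}}2\Bigr)^n+\Bigl(\frac{3-\sqrt{17}}2\Bigr)^n.$$

The generic minimum grows by a factor of about 3.56 per gene, compared with 5 for independent PBNs. For $n=2$ the numbers are 13 and 25. For $n=10$ they are 328,393 and 9,765,625.

## 4. Minimal PBNs for tables of bounded precision

Tables with a bounded number of binary digits need not be generic. We show that $N_{\min}$ is then close to $2^n$ or smaller, while $N_{\mathrm{wir}}$ can remain close to $W$.

### 4.1. PBNs with unrestricted wiring

Suppose that all entries are multiples of $2^{-L}$. We apply a standard greedy removal procedure (cf. [7]) to the integer array $2^{nL}A$.

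At each stage, the remaining entries for every state $\mathbf x$ have the same sum $\mu$, initially $2^{nL}$. Map each $\mathbf x$ to a $\mathbf y$ with the largest remaining entry. Give this realization weight $\lceil\mu/2^n\rceil$, and subtract that amount from the chosen entries. After $t$ stages, $\mu\le2^{nL}(1-2^{-n})^t$, which is below 1 when $t=nL2^n$. Dividing the weights by $2^{nL}$ gives

$$N_{\min}\le nL2^n. \tag{5}$$

### 4.2. PBNs that preserve the wiring

Let $L\ge2^{14}$. Set $p_a=2^{-e_a}$, where the $m$ exponents $e_a$ are independent and uniform on $\{1,\dots,L\}$, and write $e(B)=\sum_{a\in B}e_a$. For a set $F$ of entries, define

$$e^*(F)=\max_{B\subseteq F}e(B),\qquad \mathcal N(F)=\{B\subseteq F:\ e(B)\ge e^*(F)-m\},$$

where $B$ ranges over patterns.

Take a wiring-preserving PBN with $N_{\mathrm{wir}}\le W\le2^m$ realizations. Eq. (4) gives $c_j\le2^{-e^*(F_j)}$ for every $j$. It also shows that each pattern $B$ is contained in some $F_j$ with $c_j\ge2^{-e(B)-m}$. For this $j$ we have $B\in\mathcal N(F_j)$. Consequently

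$$W\le N_{\mathrm{wir}}\max_F|\mathcal N(F)|. \tag{6}$$

It remains to bound all the families $\mathcal N(F)$ simultaneously. A family *shatters* a set $J$ if every subset of $J$ is the intersection of $J$ with a member of the family. The Sauer–Shelah lemma [14,15] states that a family of subsets of an $m$-set that shatters no $r$-set has at most $\sum_{s<r}\binom ms$ members.

Put $r=\lceil7m/\log L\rceil\le m$. Fix $F$ and an $r$-set $J$ of entries, and condition on the exponents outside $J$. For $T\subseteq J$, let $\psi(T)$ be the largest value of $e(B\setminus J)$ over patterns $B\subseteq F$ with $B\cap J=T$. We may assume that such patterns exist for every $T$, since otherwise $J$ cannot be shattered. The function $\psi$ does not depend on the exponents in $J$.

If $\mathcal N(F)$ shatters $J$, then all the numbers $e(T)+\psi(T)$ lie in $[e^*(F)-m,e^*(F)]$. Suppose that this happens for two choices $e,e'$ of the exponents in $J$. With $T=\{a\in J:e_a>e'_a\}$ and $T'=J\setminus T$, we have

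$$e(T)+\psi(T)-e(T')-\psi(T')\le m,$$

$$e'(T')+\psi(T')-e'(T)-\psi(T)\le m.$$

Adding these gives $\sum_{a\in J}|e_a-e'_a|\le2m$. Thus at most $2^r\binom{2m+r}{r}\le2^{4m}$ choices lead to shattering, and its probability is at most $2^{4m}L^{-r}\le2^{-3m}$.

There are at most $2^{2m}$ pairs $(F,J)$. With probability at least $1-2^{-m}$, therefore, no $\mathcal N(F)$ shatters an $r$-set. Since $r-1<7m/\log L\le m/2$, the Sauer–Shelah lemma then gives

$$|\mathcal N(F)|\le2^{m\,h(7/\log L)}\qquad\text{for all }F,$$

where $h$ is the binary entropy function. Combining this with Eqs. (5) and (6) yields the second result.

**Theorem 3.** *Let $G$ be any wiring and let $L\ge2^{14}$ be an integer. Choose the $m$ table entries independently and uniformly from $\{2^{-1},\dots,2^{-L}\}$. With probability at least $1-2^{-m}$,*

$$N_{\mathrm{wir}}\ge2^{-m\,h(7/\log L)}\,W(G),\qquad\text{whereas}\qquad N_{\min}\le nL2^n.$$

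If the in-degrees are at most $k$, then $m\le2^kn$. For every $\varepsilon>0$, a precision $L$ depending only on $k$ and $\varepsilon$ thus gives $N_{\mathrm{wir}}\ge2^{-\varepsilon n}W(G)$. For the ring of Example 2 and large $n$, some tables of bounded precision have $N_{\mathrm{wir}}\ge3.5^n$ and $N_{\min}=O(n2^n)$.

**Example 4.** The precision required by this argument is very large, but a smaller exponential gap already occurs with two digits. Let $\mathrm{Pa}(i)=\{i\}$, $p_i(0)=1/4$ and $p_i(1)=1/2$. In a wiring-preserving PBN, put $Z_j=\{i:f_j^{(i)}(0)=1\}$. At the state whose zeros are exactly $Z_j$, the transition made by $\mathbf f_j$ has probability $2^{-n-|Z_j|}$, so $c_j\le2^{-n-|Z_j|}$. Also $\sum_jc_j|Z_j|=n/4$. Hence

$$\log N\ge\sum_jc_j\log(1/c_j)\ge5n/4.$$

Thus $N_{\mathrm{wir}}\ge2^{5n/4}$, while $N_{\min}\le2n2^n$ by Eq. (5).

## 5. Small PBNs for tables with long mantissas

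The tables in Theorem 3 are expensive because their entries have different magnitudes. We now show that many significant digits are much cheaper.

For an entry $0<p<1$, write

$$\min(p,1-p)=2^{-e}\mu,\qquad e\in\{0,1,2,\dots\},\quad \tfrac14<\mu\le\tfrac12.$$

We call $e$ the exponent and $\mu$ the mantissa. The tables have *$b$-bit mantissas* if every such $\mu$ is a multiple of $2^{-b}$. Entries equal to 0 or 1 are allowed. Let $L_i$ be the number of different exponents in table $i$. Deterministic genes do not affect the number of realizations, so we assume $L_i\ge1$.

Sections 5.1–5.3 treat entries bounded away from 0 and 1, and Section 5.4 restores the exponents.

### 5.1. Classes of realizations

For a real function $g$ on a finite nonempty set, let $[g]=(1,g)$ be its vector of values with a coordinate 1 prepended. We look for weights $c_{\mathbf f}\ge0$ satisfying

$$\sum_{\mathbf f}c_{\mathbf f}\,[f^{(1)}]\otimes\cdots\otimes[f^{(n)}]=[p_1]\otimes\cdots\otimes[p_n], \tag{7}$$

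where $f^{(i)}$ is a Boolean function on the domain of $p_i$. The coordinates of Eq. (7) include all the equations (3). A nonnegative solution is therefore a wiring-preserving PBN, however the parent sets overlap.

Put two realizations in the same *class* if one is obtained from the other by complementing some of its predictors. Every class has $2^n$ members, and the constant realizations form one class. Since $[f]+[1-f]=[0]+[1]$, the tensors of the members of any class sum to $([0]+[1])^{\otimes n}$. Hence Eq. (7) is preserved by the following *exchange*: add a number $\nu$ to every weight in one class, and subtract $\nu$ from every weight in the constant class.

Exchanges will remove negative weights without increasing the number of classes in use. To make them possible, we keep a reserve of weight on the constant realizations.

Let $b\ge256$ be a power of two. A table has *level $b$* if its entries are multiples of $2^{-b}$ in $[\frac14-\frac2b,\frac34+\frac2b]$. Put $\beta_b=\frac18+\frac1b$. Define $K(n,b)$ as the least $K$ such that, for any $n$ tables of level $b$, Eq. (7) has a nonnegative solution that

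- is supported on at most $K$ classes, and
- gives each constant realization weight at least $\beta_b^n$.

We have

$$K(n+n',b)\le K(n,b)K(n',b),\qquad K(1,b)\le b+1. \tag{8}$$

The first inequality follows by taking products of solutions. For the second, let $R=(1-2\beta_b)2^b$, so that $2^{b-1}\le R<2^b$. The entries of $2^b(p-\beta_b)$ are integers in $[0,R]$. Each is a subset sum of the $b$ numbers $1,2,4,\dots,2^{b-2},R-2^{b-1}+1$, whose total is $R$. Choosing one subset for each entry defines $b$ predictors, whose weights are these numbers divided by $2^b$. Adding weight $\beta_b$ on each of the two constants gives the required solution.

### 5.2. Reducing the number of digits

Let $D\ge4$ be a power of two such that

$$b\ge2D^2(n+\log b),\qquad b':=2b/D\ge256. \tag{9}$$

We claim that

$$K(n,b)\le nD\,K(n,b'). \tag{10}$$

*Evaluation.* Let $p_1,\dots,p_n$ have level $b$. Put $w=b/D$ and $\tau=2^{-w}$, so that $w\ge2D(n+\log b)$. Splitting each entry into $D$ blocks of $w$ digits gives

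$$p_i=P_i(\tau),\qquad P_i(t)=\sum_{d=0}^{D-1}a_{id}\,t^d,$$

where each $a_{id}$ is a table whose entries are multiples of $2^{-w}$ in $[0,1)$.

Let $E=n(D-1)$ and $t_s=s/b^2$ for $0\le s\le E$. The numbers $\tau$ and $t_s$ lie in $[0,1/b]$, and on this interval $0\le P_i(t)-a_{i0}\le2/b$ entrywise. Thus $P_i(t_s)$ differs from $p_i$ by at most $2/b$. Its entries are multiples of $2^{-w}b^{-2(D-1)}$, and hence of $2^{-2w}=2^{-b'}$. Since $2/b'\ge4/b$, every table $P_i(t_s)$ has level $b'$.

For each $s$, let $\mathbf c^{(s)}$ be a solution for the tables $P_1(t_s),\dots,P_n(t_s)$, as in the definition of $K(n,b')$.

*Interpolation.* The tensor $\bigotimes_i[P_i(t)]$ is a polynomial in $t$ of degree at most $E$. By Lagrange's formula, $\mathbf c=\sum_s\lambda_s\mathbf c^{(s)}$ solves Eq. (7) for the original tables, where

$$\lambda_s=\prod_{\substack{0\le r\le E\\ r\ne s}}\frac{\xi-r}{s-r},\qquad \xi=b^2\tau\in(0,1),\qquad\sum_s\lambda_s=1.$$

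For $s\ge1$, the numerator has absolute value at most $\xi E!/s$, and the denominator has absolute value $s!(E-s)!$. Hence $|\lambda_s|\le\xi\binom Es$. Since $w-E\ge5n+8\log b$,

$$\eta:=\sum_{s\ge1}|\lambda_s|\le b^22^{E-w}\le2^{-5n}b^{-6}.$$

*Restoring nonnegativity.* Each $\mathbf c^{(s)}$ is a probability vector, and $\lambda_0\ge1-\eta>0$. The negative weights of $\mathbf c$ therefore have total absolute value at most $\eta$. Each constant realization has weight at least

$$(1-\eta)\beta_{b'}^n-\eta\ge\beta_{b'}^n-2\eta.$$

For each nonconstant class containing a negative weight, make the exchange with the least $\nu$ that renders the class nonnegative. These values of $\nu$ sum to at most $\eta$, so every constant realization retains weight at least $\beta_{b'}^n-3\eta$. This is at least $\beta_b^n$, because $\beta_{b'}\ge\beta_b+1/b$ implies

$$\beta_{b'}^n-\beta_b^n\ge\beta_b^{n-1}/b\ge8^{-n}/b\ge3\eta.$$

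No new class has been introduced. The solution uses at most $(E+1)K(n,b')\le nD\,K(n,b')$ classes, which proves Eq. (10).

### 5.3. Solving the recursion

Let $n$ also be a power of two. For $D=4$, condition (9) holds whenever $b\ge\max(512,256n)$, since then $32n\le b/8$ and $32\log b\le7b/8$. In this range,

$$K(n,b)\le4n\,K(n,b/2). \tag{11}$$

We alternate between halving the digits and halving the genes. For $n\ge2$, Eqs. (11) and (8) give

$$K(n,256n)\le4n\,K(n,128n)\le4n\,K(n/2,128n)^2.$$

Thus $\kappa_n=\frac1n\log K(n,256n)$ satisfies $\kappa_n\le\kappa_{n/2}+\frac1n\log4n$. The increments are summable:

$$\kappa_n\le\log257+\sum_{r\ge1}\frac{r+2}{2^r}=\log257+4<13.$$

There are now three ranges of $b$.

If $b\le256n$, split the genes into groups of size $b/256$. Eq. (8) gives $K(n,b)\le2^{13n}$.

If $256n<b<2^{16}n^2$, at most $8+\log n$ applications of Eq. (11) reach the first range. Hence $K(n,b)\le(4n)^{8+\log n}2^{13n}=2^{O(n)}$.

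If $b\ge2^{16}n^2$, let $D$ be the largest power of two not exceeding $b^{1/4}$. Then $D\ge16$ and $256\le b'\le4b^{3/4}\le b^{7/8}$. Condition (9) holds because $n\le\sqrt b/256$ and $\log b\le\sqrt b/16$. Eq. (10) now reads

$$\frac{K(n,b)}b\le2n\,\frac{K(n,b')}{b'}.$$

After $O(\log\log b)$ such steps we reach one of the first two ranges.

In all cases, with absolute implied constants,

$$K(n,b)\le2^{O(n)}\,b\,(2n)^{O(\log\log b)}=2^{O(n)}\,b\,(\log b)^{O(\log2n)}. \tag{12}$$

A class has $2^n$ members, so a bound of the same form holds for the number of realizations. That bound extends to arbitrary $n\ge1$ and $b\ge4$, for tables whose entries are multiples of $2^{-b}$ in $(\frac14,\frac12]$. Indeed, we may raise $b$ to the next power of two that is at least 256, add dummy genes with table $1/2$ until $n$ is a power of two, and delete those genes from the resulting PBN.

### 5.4. Restoring the exponents

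Let $\mu_i$ and $e_i$ be the tables of mantissas and exponents of $p_i$. Where $p_i\in\{0,1\}$, set $\mu_i=1/2$ and $e_i=\infty$. Let $\sigma_i=\mathbf 1[p_i>1/2]$.

Draw $\mathbf g$ from the PBN just constructed for $\mu_1,\dots,\mu_n$. Independently of $\mathbf g$ and of one another, draw $\theta_1,\dots,\theta_n$ uniformly from $(0,1]$. Set

$$f^{(i)}(\mathbf x)=\sigma_i(\mathbf x)\oplus\Bigl(g^{(i)}(\mathbf x)\cdot\mathbf 1\bigl[\theta_i\le2^{-e_i(\mathbf x)}\bigr]\Bigr).$$

For each fixed $\mathbf x$, these $n$ bits are independent, and bit $i$ differs from $\sigma_i(\mathbf x)$ with probability $\min(p_i(\mathbf x),1-p_i(\mathbf x))$. Thus $\mathbf f$ represents the DBN and preserves its wiring. As $\theta_i$ varies, the indicator ranges over at most $L_i+1\le2L_i$ functions. The number of realizations grows by a factor of at most $2^nL_1\cdots L_n$.

### 5.5. Lower bounds for disjoint parent sets

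Suppose that the parent sets are pairwise disjoint, so that the parent configurations of the genes can be chosen separately. Take any wiring-preserving representation with $N$ realizations.

Let $U_i$ contain one parent configuration for each exponent of table $i$. Write $q_i=\min(p_i,1-p_i)$ and

$$U_{ij}=\{u\in U_i:f_j^{(i)}(u)\ne\sigma_i(u)\}.$$

For every $(u_1,\dots,u_n)\in\prod_iU_i$,

$$\sum_{j:\ u_i\in U_{ij}\text{ for all }i}c_j=\prod_iq_i(u_i). \tag{13}$$

Dividing by the right side and summing over all tuples gives

$$L_1\cdots L_n=\sum_jc_j\prod_i\sum_{u\in U_{ij}}\frac1{q_i(u)}.$$

Consider a nonzero term $j$, and let $q_{ij}$ be the minimum of $q_i$ on $U_{ij}$. By Eq. (13), $c_j\le\prod_iq_{ij}$. If $q_{ij}$ has exponent $e$, the other members of $U_{ij}$ have distinct smaller exponents, so they contribute less than $2^{e+2}\le2/q_{ij}$ to the inner sum. That sum is therefore at most $3/q_{ij}$, and term $j$ is at most $3^n$. Hence $N\ge3^{-n}L_1\cdots L_n$.

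Next, suppose that one table, say $p_n$, takes at least $2^{b-2}$ different values. For each $i<n$, fix a configuration with $0<p_i<1$. Partition the realizations into $2^{n-1}$ groups according to their outputs at these configurations. Within each group, the subset sums of the weights include all values of $p_n$ multiplied by one positive constant. Each group thus has at least $b-2$ members.

Together with Eq. (12) and Section 5.4, these bounds establish the third result.

**Theorem 5.** *There is an absolute constant $C$ with the following property. If a DBN of the form (2) has $b$-bit mantissas, $b\ge4$, and table $i$ contains $L_i\ge1$ different exponents, then*

$$N_{\mathrm{wir}}\le C^n\,L_1\cdots L_n\;b\,(\log b)^{C\log2n}.$$

*If the parent sets are pairwise disjoint, then $N_{\mathrm{wir}}\ge3^{-n}L_1\cdots L_n$. If, in addition, some table takes at least $2^{b-2}$ different values, then $N_{\mathrm{wir}}\ge2^{n-1}(b-2)$.*

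Since $\log2n\cdot\log\log b\le(\log2n)^2+(\log\log b)^2$, the upper bound is at most $2^{O(n)}L_1\cdots L_n\,b^{1+o(1)}$, where the $o(1)$ tends to zero as $b\to\infty$, uniformly in $n$. For disjoint parent sets and $b\le2^n$, it follows that

$$\log N_{\mathrm{wir}}=\sum_i\log L_i+O(n).$$

**Example 6.** Give each gene its own $b-2$ parents, and let its table list all multiples of $2^{-b}$ in $(\frac14,\frac12]$. Then every $L_i$ equals 1. Each gene needs at least $b-2$ predictors, so an independent PBN has at least $(b-2)^n$ realizations. In contrast,

$$2^{n-1}(b-2)\le N_{\mathrm{wir}}\le2^{O(n)}b^{1+o(1)}.$$

For two genes, dependence reduces a quadratic number of realizations to a nearly linear one. It does so although the genes share no regulator, and no correlation between them is visible in the transition probabilities.

## 6. Extension to discrete-valued DBNs

Theorem 1 also covers the discrete-valued DBNs of [3]. Let target $i$ take values in $\{0,\dots,d_i-1\}$, and let regulator $v$ have $r_v$ values. A pattern now also prescribes a nonzero value $z_i$ for each $i\in S$. The number of patterns is

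$$W=\sum_S\ \prod_{i\in S}(d_i-1)\prod_{v\in\mathrm{Pa}(S)}r_v.$$

In Eq. (3), replace $f_j^{(i)}(\mathbf x)$ by $\mathbf 1[f_j^{(i)}(\mathbf x)=z_i]$ and $p_i(\mathbf x)$ by the conditional probability of $z_i$. The right sides are again distinct monomials in the free parameters. In Section 3.1, use the quantile function of each conditional distribution as the predictor. In Section 3.2, form $\boldsymbol\rho$ from the indicator of a nonzero value that detects the wiring violation. The rest of the proof is unchanged.

For a single node with $d$ values and $r$ parent configurations, the generic minimum is $r(d-1)+1$. The algorithm in [3, Fig. 4] exhausts at least one entry per iteration and $r$ entries in its last iteration, so it returns at most this many functions. It is therefore optimal for almost every table of a single node.

## 7. Discussion

The correspondence between binary DBNs and independent PBNs does not preserve minimality. For generic tables, a smallest PBN is dependent as soon as two genes share a parent. Such a PBN still respects the parent sets, but the correlations between its predictor selections are produced by the minimization. They should not, on their own, be read as evidence of coordinated regulation.

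The results concern exact representation and the number of realizations. They do not concern storage, for which the factorized form of an independent PBN is usually preferable. The constants in Theorems 3 and 5 are large and have not been optimized. In a closed network Theorem 1 already gives $N_{\mathrm{wir}}\le4^n$, so the upper bound of Theorem 5 is informative for modules with many more regulators than targets.

Two questions remain open. The first is the exact exponential growth rate of $N_{\mathrm{wir}}$ for many genes with one fixed table. Even in Example 4, our bounds only place its base between $2^{5/4}$ and 3. The second is whether the logarithmic factors in Theorem 5 can be removed, so that the two genes of Example 6 need only $O(b)$ realizations.
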